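\documentclass[10pt,letterpaper]{article}
\usepackage[letterpaper,textwidth=5.5in,textheight=9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\LL}{\mathcal{LL}}
\newcommand{\zpop}{z_{\mathsf{pop}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\step}[3]{\begin{quote}\textit{Idea.} #1\\[2pt]\textit{Uses.} #2\\[2pt]\textit{Provides.} #3\end{quote}}

\title{Between the ELBO and Maximum Likelihood:\\ Universality of VAE-NLME with Finitely Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The VAE-NLME algorithm fits nonlinear mixed-effects (NLME) models with $K$ importance samples per individual, drawn around an encoder that is trained on the evidence lower bound (ELBO). Its fixed effects follow the gradient of the ELBO for $K=1$ and the gradient of the log-likelihood for $K=\infty$. This paper shows that anything can happen in between. First, for every $\bar K$, one dataset realizes a prescribed ELBO, a prescribed log-likelihood and prescribed, unrelated vector fields for $K=2,\dots,\bar K$, up to a common factor and an arbitrarily small error. The encoder is exact and all posteriors are nearly Gaussian. The fields for $K=2,\dots,\bar K$ remain arbitrary if the data are simulated from the fitted model. Second, a number of individuals of order $K$ is necessary and sufficient to add a given field to the $K$-sample dynamics without changing the likelihood. Third, the iterates of the full algorithm follow the prescribed fields. Thus, the estimate can be stable in $K$ and minimize the likelihood, or circle the true parameter forever.

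\medskip\noindent
\textbf{Keywords:} Variational Autoencoder, Importance Sampling, Stochastic Approximation, Nonlinear Mixed-Effects Modeling, Universality
\end{abstract}

\section{Introduction}
Nonlinear mixed-effects (NLME) models describe a population through latent individual parameters, and their likelihood is a product of intractable integrals. Variational autoencoders (VAEs) \cite{KW} replace it by the evidence lower bound (ELBO). The VAE-NLME algorithm of Rohleff and Schropp \cite{RS} corrects the resulting error by importance sampling. It trains a Gaussian encoder on the ELBO, draws $K$ samples per individual from a $t$ distribution around the encoder output, and feeds the weighted sufficient statistics into a stochastic approximation of the EM algorithm \cite{DLM}. For a fixed dataset, the limit inferior of the likelihood gradient along the iterates is at most $C/K$ \cite[Theorem~3]{RS}.

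The number $K$ therefore indexes a family of dynamical systems. For the fixed effects, the first member ascends the ELBO, and the limit $K=\infty$ ascends the log-likelihood. In practice, an intermediate member is run, e.g., $K=10$ in \cite{RS}, and the obvious check is to raise $K$ until the estimate no longer changes. This check presumes that the members of the family are related. Two questions arise. First, which relations hold between the ELBO, the likelihood and the dynamics for $K=2,\dots,\bar K$ on one dataset? Second, do further relations appear under favorable conditions, i.e., for an exact encoder, nearly Gaussian posteriors and a correctly specified model?

The answer is that the intermediate dynamics can be prescribed independently of each other, even under these conditions. The key idea is to let the structural model oscillate on a fine scale. The ELBO sees only two local moments of the oscillation. The $K$-sample update is a polynomial of degree $K$ in its local distribution, so each additional sample contributes a term that all smaller sample sizes miss. Sums of these terms over individuals approximate every vector field. Section~\ref{sec:main} states three theorems, Section~\ref{sec:strategy} outlines their proofs, and Section~\ref{sec:examples} gives examples.

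\medskip\noindent
\emph{Related work.} Existing analyses bound the \emph{size} of the error. The bias of self-normalized importance sampling is of order $1/K$ with a known leading term \cite{Ag,DJKW}, and simulated maximum likelihood with a fixed number of draws is biased \cite{Lee}. The effect of a bias on stochastic approximation is quantified in \cite{TD,KMMW,Men}, and for VAEs in \cite{SGL,RS}. These results leave open which vector fields can occur. The importance weighted bounds of \cite{BGS} increase with $K$, and their dependence on $K$ is used for extrapolation in \cite{Now}. Different objectives for model and encoder also occur in the partially importance weighted autoencoder \cite{Rain} and in reweighted wake-sleep \cite{BB}. For the latter, \cite{Le} reports no empirical harm from the missing joint objective, while \cite{MLR} exhibits degenerate encoders. The form of Theorem~\ref{th:univ} is modeled on the Sonnenschein-Mantel-Debreu theorem, by which well-behaved consumers aggregate to an essentially arbitrary excess demand \cite{Deb}. Universality of learning dynamics is also known in games \cite{AFP}. The proof borrows Young measures \cite{Ped}, random likelihood weights as in \cite{AR}, and the fact that an expectation over $K$ independent samples is a polynomial of degree $K$ in their distribution \cite{Hal}.

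\section{Background}
This section fixes the model and the encoder. Both are special cases of the setting in \cite{RS}.

\subsection{NLME Models}
Individual $i\in\{1,\dots,N\}$ has a parameter $z_i\in\R^d$, a covariate $c_i\in\{0,1\}$ and observations
\begin{align*}
x_{ij}=f_{ij}(z_i)+\sigma e_{ij},\qquad z_i\sim\mathcal N(\zpop+\beta c_i,\Omega),\qquad e_{ij}\sim\mathcal N(0,1),
\end{align*}
where all $z_i$ and $e_{ij}$ are independent and $f_{ij}=f(t_{ij},\cdot)$ is the structural model at the design point $t_{ij}$. The $N_0$ individuals with $c_i=0$ form the control arm. The $N_1$ individuals with $c_i=1$ form the treated arm, whose mean is $m=\zpop+\beta$. The distribution of a treated individual depends on $\theta=(\zpop,\beta,\Omega,\sigma^2)$ only through
\[
\vartheta=(m,\Omega,\sigma^2).
\]
An individual is written $(f,x)$, where $f$ collects its structural functions and $x$ its observations. A \emph{group} is a finite list of treated individuals, and $\LL(\vartheta)$ is its marginal log-likelihood. A \emph{design} is such a list without the observations.

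\subsection{The Exact Encoder}
For a nondegenerate Gaussian distribution $q=\mathcal N(\mu,\Sigma)$, the ELBO of an individual is
\[
\mathcal L(\vartheta,q)=\E_{z\sim q}\big[\log p(x|z;\sigma^2)\big]-D_{KL}\big(q\,\|\,\mathcal N(m,\Omega)\big).
\]
Throughout, the encoder is \emph{exact}, i.e., it returns a global maximizer $q^\star=\mathcal N(\mu^\star,\Sigma^\star)$ at the current parameter. Hence, there is neither an amortization gap nor an optimization gap. If there are several maximizers, all results hold for every measurable choice. The sum of the maximal values over a group is denoted by $\mathcal L^\star(\vartheta)$.

\section{The VAE-NLME Algorithm and Its Mean Fields}
\subsection{The Recursion}
Fix $\nu\in(4,\infty)$. In iteration $k$, independent samples $z_{i1},\dots,z_{iK}$ are drawn for each individual from the $t$ distribution $t_\nu(\mu_i^\star,\Sigma_i^\star)$. Their weights $\tilde w_{ij}$ sum to one over $j$ and are proportional to $p(x_i,z_{ij};\theta^{(k-1)})$ divided by the $t$ density at $z_{ij}$. The statistics $s=(s_1,s_2,s_3)$ are updated by
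\begin{gather}
s^{(k)}=s^{(k-1)}+\gamma_k\big(\widehat S_K-s^{(k-1)}\big),\label{eq:sa}\\
\widehat S_K=\Big(\Big(\sum_j\tilde w_{ij}z_{ij}\Big)_{i=1}^N,\ \sum_{i,j}\tilde w_{ij}z_{ij}z_{ij}^\top,\ \sum_{i,j}\tilde w_{ij}\,|x_i-f_i(z_{ij})|^2\Big).\notag
\end{gather}
The M-step $\theta^{(k)}=\mathcal M(s^{(k)})$ is explicit. It sets $\zpop$ and $m$ to the averages of $s_{1,i}$ over the control arm and the treated arm, and
\begin{align}\label{eq:mstep}
\Omega=\frac{s_2-N_0\,\zpop\zpop^\top-N_1\,mm^\top}{N},\qquad \sigma^2=\frac{s_3}{N_{\mathrm{tot}}},
\end{align}
where $N_{\mathrm{tot}}$ is the number of observations.

\subsection{The Mean Fields}
The \emph{drift} of a treated individual and the \emph{mean field} of a group are
\begin{align*}
D_K(\vartheta;f,x)=\E\Big[\sum_{j=1}^K\tilde w_jz_j\Big]-m,\qquad
\F_K(\vartheta)=\frac1{N_1}\sum_{i}D_K(\vartheta;f_i,x_i).
\end{align*}
By \eqref{eq:sa}, the conditional mean of $m^{(k)}-m^{(k-1)}$ is $\gamma_k\F_K(\vartheta^{(k-1)})$. For $K=\infty$, the weighted mean is replaced by the posterior mean. The argument $m$ stands for $\vartheta=(m,I,1)$. The two ends of the family are gradients,
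\begin{align}\label{eq:ends}
N_1\F_1(m)=\nabla_m\mathcal L^\star(m),\qquad N_1\F_\infty(m)=\nabla_m\LL(m).
\end{align}
The first identity follows from $D_1=\mu^\star-m$ and the envelope theorem, provided that the maximizers $q^\star$ are unique. The second is the Fisher identity.

\section{Main Results}\label{sec:main}
Let $B\subset\R^d$ be a closed ball centered at the origin, and let $\|\cdot\|_B$ be the supremum norm on $B$. A \emph{gradient field} is the restriction to $B$ of $\nabla F$ for some $F\in C^1(\R^d)$. Data are called \emph{simulated} if they are drawn independently from the model with $\zpop=m=0$, $\Omega=I$ and $\sigma^2=1$.

\subsection{Weak and Linear Individuals}
\begin{definition}
Let $0<\epsilon\le1$. An individual is \emph{$\epsilon$-weak} if it has one observation and its structural function satisfies $f\in C_c^\infty(\R^d)$ and $0\le f\le\epsilon$. It is \emph{linear of size $n$} if each of the $d$ coordinates of $z$ is observed $n$ times.
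\end{definition}

\noindent
Both kinds are favorable for importance sampling. The posterior of a linear individual is Gaussian and equals $q^\star$. For a weak individual, the logarithm of the density ratio of posterior and prior is bounded by $(\epsilon|x|+\epsilon^2/2)/\sigma^2$.

\subsection{Universality of the Mean Fields}
\begin{theorem}[Universality]\label{th:univ}
Let $\bar K\ge2$, let $V_2,\dots,V_{\bar K}:B\to\R^d$ be continuous, and let $\epsilon\in(0,1]$ and $\delta>0$.
\begin{enumerate}
\item[(i)] \emph{Given data.} Let $V_1$ and $V_\infty$ be gradient fields. There are a group of $\epsilon$-weak individuals with $x=0$, a speed $\lambda>0$ and a neighborhood $\mathcal O$ of $(I,1)$ such that
\begin{align}\label{eq:realize}
\big|\lambda^{-1}\F_K(m,\Omega,\sigma^2)-V_K(m)\big|\le\delta\qquad\text{for all } m\in B,\ (\Omega,\sigma^2)\in\mathcal O
\end{align}
holds simultaneously for $K=1,2,\dots,\bar K$ and $K=\infty$.
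\item[(ii)] \emph{Simulated data.} Let $V_1(m)=-m$. There are a design of $\epsilon$-weak individuals and linear individuals of size one, a speed $\lambda>0$ and a neighborhood $\mathcal O$ of $(I,1)$ with the following property. If the group consists of $R$ simulated replicates of the design, then almost surely \eqref{eq:realize} holds for $K=1,\dots,\bar K$ and all sufficiently large $R$. Moreover, the maximizers of $\LL(m)$ on $B$ converge almost surely to the true value $m=0$.
\end{enumerate}
\end{theorem}

\noindent
For small $\epsilon$, the maximizers $q^\star$ in (i) are unique and nondegenerate (Lemma~\ref{lem:encoder}). Hence, (i) is a characterization. Up to scaling and closure, the gradient structure \eqref{eq:ends} is the only restriction on $(\F_1,\dots,\F_{\bar K},\F_\infty)$.

\subsection{The Number of Individuals}
Theorem~\ref{th:univ} does not bound the size of the group. For a single $K$, the second theorem determines its order. It concerns groups that are invisible to both the ELBO and the likelihood.

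\begin{theorem}[Order $K$ individuals]\label{th:size}
Let $\epsilon\in(0,1]$, and consider groups of $N_1$ individuals that are $\epsilon$-weak with $x=0$.
\begin{enumerate}
\item[(i)] \emph{Sufficiency.} For every continuous $V:B\to\R^d$ and $\delta>0$, there is $C<\infty$ such that, for every sufficiently large $K$, some group with $N_1\le CK$ satisfies
\begin{align}\label{eq:invisible}
\|N_1\F_K-V\|_B\le\delta,\qquad \|N_1\F_1\|_B\le\delta,\qquad \|N_1\F_\infty\|_B\le\delta .
\end{align}
\item[(ii)] \emph{Necessity.} There is $C_0=C_0(d,\nu)$ with $\|\F_K-\F_\infty\|_B\le C_0/K$ for every group and every $K$. Hence, \eqref{eq:invisible} implies $N_1\ge(\|V\|_B-2\delta)K/C_0$.
\end{enumerate}
\end{theorem}

\noindent
Part (ii) is the usual bias bound behind the floor $C/K$ of \cite{RS}. Part (i) shows that a bias of this order can have any shape.

\subsection{Universality of the Iterates}
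The third theorem concerns the stochastic recursion \eqref{eq:sa}--\eqref{eq:mstep}, in which all of $\zpop$, $\beta$, $\Omega$ and $\sigma^2$ are estimated. Let the fields $V_1,\dots,V_{\bar K}$ of Theorem~\ref{th:univ}(i) or (ii) be restrictions of Lipschitz fields on $\R^d$ with flows $\Phi^K$. Let $A_K\subset\operatorname{int}B$ be compact \emph{trapping regions}, i.e., $\Phi^K_t(A_K)\subset\operatorname{int}A_K$ for all $t>0$.

\begin{theorem}[The iterates follow the prescribed flows]\label{th:iter}
Let $T\ge1$ and $\eta>0$. For every sufficiently small $\delta$, there are a group or design as in Theorem~\ref{th:univ}, with speed $\lambda$, and constants $n\in\mathbb N$ and $C<\infty$ with the following property. Let the treated arm consist of $R$ replicates of it, and let the control arm consist of $nR$ simulated linear individuals of size $n$. Then, for almost all data and all sufficiently large $R$, the following holds.

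Let $K\le\bar K$, let $\gamma_k\in(0,1]$ with $\sum_k\gamma_k=\infty$, and put $\tau_k=\lambda(\gamma_1+\dots+\gamma_k)$. Let $\theta^{(0)}=\mathcal M(s^{(0)})$ satisfy $m^{(0)}\in A_K$ and $(\zpop,\Omega,\sigma^2)^{(0)}=(0,I,1)$. With probability at least $1-CR^{-1}\sum_k\gamma_k^2$, the iterates of VAE-NLME with $K$ samples satisfy
\begin{gather}
\big|(\zpop,\Omega,\sigma^2)^{(k)}-(0,I,1)\big|\le\eta,\qquad \operatorname{dist}\big(m^{(k)},A_K\big)\le\eta,\notag\\
\big|m^{(l)}-\Phi^K_{\tau_l-\tau_k}\big(m^{(k)}\big)\big|\le\eta\label{eq:shadow}
\end{gather}
for all $0\le k\le l$ with $\tau_l-\tau_k\le T$.
\end{theorem}

\noindent
The probability tends to one as $R\to\infty$ for every Robbins-Monro sequence. This includes the step sizes of \cite{RS}, i.e., a fixed number of steps with $\gamma_k=1$ followed by harmonic steps.

\subsection{Discussion}
\subsubsection{The order of the limits}
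The theorems are compatible with \cite[Theorem~3]{RS}. There, the dataset is fixed and $K$ grows. Here, the budget $\bar K$ is fixed and the dataset varies. The constant $C$ of the floor depends on the dataset, and by Theorem~\ref{th:univ}(i), the mean fields up to $\bar K$ cannot reveal whether the asymptotic regime has been reached.

\subsubsection{The role of the encoder}
For a frozen proposal, $D_K(m)$ is the gradient of the importance weighted bound of \cite{BGS}. The rotational part of $\F_K$ therefore arises because the encoder follows $m$. It is not a training error, and more inner iterations do not remove it.

\subsubsection{The scope}
The structural functions of the construction are smooth and small, but oscillate rapidly, and the speed $\lambda$ is small. No claim is made about a particular compartment model. Linear individuals have unbounded structural functions, which \cite{RS} excludes. They only serve to identify the parameters and do not occur in Theorems~\ref{th:univ}(i) and~\ref{th:size}.

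\section{Proof Strategy}\label{sec:strategy}
The proof of Theorem~\ref{th:univ} has four steps. The first removes the encoder from the problem, and the other three form a duality argument. The proofs are collected in the Appendix. From here on, $\varphi$ and $r$ are the densities of $\mathcal N(0,I)$ and $t_\nu(0,I)$ on $\R^d$, and
\[
w=\varphi/r,\qquad \ell_x(y)=\exp(xy-y^2/2).
\]
The function $w$ is positive, bounded and radial.

\subsection{Preliminaries: The Encoder of a Weak Individual}
\begin{lemma}\label{lem:encoder}
For a weak individual, use the coordinates $u=\Omega^{-1/2}(z-m)$, and put $h(u)=\big(xf(z)-f(z)^2/2\big)/\sigma^2$ and $a=\sup|h|$. In these coordinates, the following holds.
\begin{enumerate}
\item[(i)] Maximizers $q^\star$ exist. Each satisfies $D_{KL}(q^\star\|\mathcal N(0,I))\le2a$ and $|\mu^\star|^2+\tr\Sigma^\star\le8a+2d$.
\item[(ii)] There is $a_d>0$ such that, for $a<a_d$, the maximizer is unique, nondegenerate and smooth in $\vartheta$, and $\mu^\star=\int u\,h(u)\varphi(u)\,du+O(a^2)$ with a constant that depends only on $d$.
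\end{enumerate}
\end{lemma}

\subsection{Step 1: Randomized Individuals}
\step{A rapidly oscillating structural function acts on each sample like an independent random value. If the local mean and variance of this value are constant, the encoder returns the prior.}{Lemma~\ref{lem:encoder}.}{Drifts that are explicit polynomials in the local distribution.}

\begin{definition}
A \emph{type} $\pi$ is a finite family of continuous functions $\pi_y:\R^d\to[0,1]$, indexed by values $y\in[0,\epsilon]$, such that $\sum_y\pi_y=1$ and both $\sum_yy\pi_y$ and $\sum_yy^2\pi_y$ are constant. A \emph{contrast} is a finitely supported function $b:(0,\epsilon)\to\R$ with $\sum_yb(y)y^k=0$ for $k=0,1,2$.
\end{definition}

\noindent
The drift $D_K(\vartheta;\pi,x)$ of a type is defined like that of an individual, with two changes. The proposal is $t_\nu(m,\Omega)$, and $f(z_j)$ is replaced by a value $y_j$ drawn from $\pi(z_j)$, independently for each $j$. For $K=\infty$, the likelihood $\sum_y\pi_y(z)\,\mathcal N(x;y,\sigma^2)$ is used. These drifts are continuous in $(\vartheta,x)$, and $D_1=0$. For $\Omega=I$, $\sigma^2=1$ and finite $K$,
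\begin{align}\label{eq:poly}
D_K(m;\pi,x)=\int\sum_{y_1,\dots,y_K}\frac{\sum_jw(u_j)\ell_x(y_j)\,u_j}{\sum_jw(u_j)\ell_x(y_j)}\ \prod_{j=1}^K\pi_{y_j}(m+u_j)\,r(u_j)\,du_j .
\end{align}

\begin{lemma}[Realization of types]\label{lem:realize}
For every type $\pi$, there are $f_n\in C_c^\infty(\R^d)$ with $0\le f_n\le\epsilon$ such that $D_K(\vartheta;f_n,x)\to D_K(\vartheta;\pi,x)$ for every $K\in\{1,2,\dots,\infty\}$. The convergence is uniform on compact sets of $(\vartheta,x)$ and over the choice of $q^\star$. The distribution of a simulated observation for $f_n$ converges in total variation to $\sum_y\big(\int\pi_y\varphi\big)\,\mathcal N(y,1)$.
\end{lemma}

\noindent
Given data (G) and simulated data (S) are treated together. Define a data distribution $P_\pi$ and an index set $\mathcal I$ by
\begin{align*}
\text{(G)}\quad&P_\pi=\delta_0, &&\mathcal I=\{2,\dots,\bar K,\infty\},\\
\text{(S)}\quad&P_\pi=\textstyle\sum_y\big(\int\pi_y\varphi\big)\,\mathcal N(y,1), &&\mathcal I=\{2,\dots,\bar K\},
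\end{align*}
where $\delta_0$ is the point mass at zero, and put
\[
\mathcal T(\pi)=\Big(\int D_K(\,\cdot\,;\pi,x)\,P_\pi(dx)\Big)_{K\in\mathcal I}\in C(B;\R^d)^{\mathcal I}.
\]
In Steps 2--4, $\Lambda=(\Lambda_K)_{K\in\mathcal I}$ is a continuous linear functional on this space, i.e., a tuple of $\R^d$-valued measures on $B$, such that
\begin{align}\label{eq:dual}
\Lambda\big(\mathcal T(\pi)\big)\ge0\qquad\text{for every type }\pi .
\end{align}

\subsection{Step 2: Gradient Fields}
\step{To first order, a modulated type produces a gradient field for each $K$. The responses for different $K$ are linearly independent. Indeed, a sample with a very poor fit receives weight only if the other $K-1$ samples fall into the tails of the $t$ distribution.}{The polynomial tails of the proposal.}{An arbitrary gradient field for each $K$ separately.}

\begin{lemma}\label{lem:grad}
Every $\Lambda_K$ vanishes on all gradient fields.
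\end{lemma}

\subsection{Step 3: Rotations}
\step{Individuals can be added but not subtracted. However, the average of all rotations of a field is a gradient field, which Step~2 can cancel.}{Step~2 and the rotation invariance of prior and proposal.}{Equality in \eqref{eq:dual}, so that coefficients can be compared.}

\begin{lemma}\label{lem:rot}
$\Lambda(\mathcal T(\pi))=0$ for every type $\pi$.
\end{lemma}

\subsection{Step 4: The Coefficient of Highest Degree}
\step{The leading coefficient of \eqref{eq:poly} is absent for all smaller sample sizes. If one sample is placed at $p+v$ and all others at $p$, this coefficient is a scalar function times the constant vector $v$.}{Step~3 and the degree of \eqref{eq:poly}.}{An arbitrary vector field for each finite $K\ge2$ separately.}

\begin{lemma}\label{lem:top}
$\Lambda_K=0$ for $K=2,\dots,\bar K$.
\end{lemma}

\noindent
By the Hahn-Banach theorem, a point outside the closed convex cone generated by the $\mathcal T(\pi)$ has a negative value under some $\Lambda$ with \eqref{eq:dual}. Hence, Lemmas~\ref{lem:grad} and~\ref{lem:top} give the following.

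\begin{proposition}\label{prop:dense}
Let $V_2,\dots,V_{\bar K}$ be continuous and, in case (G), let $V_\infty$ be a gradient field. Then $(V_K)_{K\in\mathcal I}$ is a uniform limit on $B$ of finite sums $\sum_lc_l\mathcal T(\pi^l)$ with types $\pi^l$ and positive rational $c_l$.
\end{proposition}

\subsection{Extension to Large $K$ and to the Iterates}
Theorem~\ref{th:size} uses an explicit family of types and the classical expansion of the bias, see, e.g., \cite[Theorem~2.1]{DJKW}. A uniform version is needed.

\begin{lemma}\label{lem:bias}
Let $(W_j,u_j)$ be independent copies of $(W,u)$ with $W>0$, $\E W=1$, $W(1+|u|)\le A$ and $\E|u|^2\le A$. With $\bar u=\E[Wu]$,
\[
\Big|\E\,\frac{\sum_{j\le K}W_ju_j}{\sum_{j\le K}W_j}-\bar u+\frac{\E[W^2(u-\bar u)]}{K}\Big|\le C(A)\,K^{-3/2}.
\]
\end{lemma}

\noindent
For Theorem~\ref{th:iter}, the large control arm holds $\zpop$, $\Omega$ and $\sigma^2$ near their true values. The recursion for $m$ is then a perturbed Euler scheme for $V_K$, as in the ODE method \cite{Ben}.

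\section{Examples}\label{sec:examples}
The following statements follow from Theorem~\ref{th:iter} for small $\eta$ and large $T$. They hold on the event of that theorem.

\subsection{Arbitrary Estimates for Each Sample Size}
Take simulated data and $V_K(m)=a_K-m$ with arbitrary points $a_2,\dots,a_{\bar K}$ and $a_1=0$. A large ball is a common trapping region. By \eqref{eq:shadow}, the run with $K$ samples eventually stays in a prescribed neighborhood of $a_K$. Thus, the unweighted run $K=1$ and the maximum likelihood estimator find the true parameter, whereas the weighted runs visit any prescribed sequence of wrong values.

\subsection{Agreement at a Minimum of the Likelihood}
Take given data with $V_1(m)=\dots=V_{\bar K}(m)=-m$ and $V_\infty(m)=m$. All runs up to $\bar K$ settle near $m=0$. However, \eqref{eq:ends} and \eqref{eq:realize} give
\[
\LL(m)-\LL(0)\ge\lambda N_1\big(|m|^2/2-\delta|m|\big)\qquad\text{on }B.
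\]
Hence, every \emph{minimizer} of $\LL(m)$ on $B$ lies within $2\delta$ of the origin. An estimate that is stable in $K$ can therefore be close to the worst point of $B$.

\subsection{Cycles around the True Parameter}
Take simulated data with $d=2$, the ball $B$ of radius three, and on $B$
\[
V_K(m)=(1-|m|^2)\,m+(-1)^K(-m_2,m_1),\qquad K=2,\dots,\bar K .
\]
The annulus $\{1/2\le|m|\le2\}$ is a trapping region. The iterates do not converge. They circle the true parameter forever, counterclockwise for even $K$ and clockwise for odd $K$, on one and the same dataset.

\section{Conclusion}
The mean fields of VAE-NLME connect the ELBO with the log-likelihood, but no finite part of this path has a structure of its own. The intermediate fields are arbitrary and mutually independent, also for a correctly specified model with an exact encoder (Theorem~\ref{th:univ}), and the iterates follow them (Theorem~\ref{th:iter}). Order $K$ individuals suffice to shape the bias at will (Theorem~\ref{th:size}). Hence, a convergence guarantee for fixed $K$ requires more than accurate training and nearly Gaussian posteriors, e.g., a quantitative comparison of $K$ with the information per individual. It remains open which fields occur within the standard compartment models.

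\begin{thebibliography}{99}\small
\bibitem{Ag} S.~Agapiou, O.~Papaspiliopoulos, D.~Sanz-Alonso, A.~M.~Stuart. Importance sampling: intrinsic dimension and computational cost. \emph{Statist. Sci.} 32 (2017).
\bibitem{AFP} G.~P.~Andrade, R.~Frongillo, G.~Piliouras. Learning in matrix games can be arbitrarily complex. \emph{COLT} (2021).
\bibitem{AR} C.~Andrieu, G.~O.~Roberts. The pseudo-marginal approach for efficient Monte Carlo computations. \emph{Ann. Statist.} 37 (2009).
\bibitem{Ben} M.~Bena\"im. Dynamics of stochastic approximation algorithms. \emph{S\'eminaire de Probabilit\'es XXXIII} (1999).
\bibitem{BB} J.~Bornschein, Y.~Bengio. Reweighted wake-sleep. \emph{ICLR} (2015).
\bibitem{BGS} Y.~Burda, R.~Grosse, R.~Salakhutdinov. Importance weighted autoencoders. arXiv:1509.00519.
\bibitem{Deb} G.~Debreu. Excess demand functions. \emph{J. Math. Econom.} 1 (1974).
\bibitem{DJKW} G.~Deligiannidis, P.~E.~Jacob, E.~M.~Khribch, G.~Wang. On importance sampling and independent Metropolis-Hastings with an unbounded weight function. arXiv:2411.09514.
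\bibitem{DLM} B.~Delyon, M.~Lavielle, E.~Moulines. Convergence of a stochastic approximation version of the EM algorithm. \emph{Ann. Statist.} 27 (1999).
\bibitem{Hal} P.~R.~Halmos. The theory of unbiased estimation. \emph{Ann. Math. Statist.} 17 (1946).
\bibitem{Jen} R.~I.~Jennrich. Asymptotic properties of non-linear least squares estimators. \emph{Ann. Math. Statist.} 40 (1969).
\bibitem{KMMW} B.~Karimi, B.~Miasojedow, E.~Moulines, H.-T.~Wai. Non-asymptotic analysis of biased stochastic approximation scheme. \emph{COLT} (2019).
\bibitem{KW} D.~P.~Kingma, M.~Welling. Auto-encoding variational Bayes. \emph{ICLR} (2014).
\bibitem{Le} T.~A.~Le, A.~R.~Kosiorek, N.~Siddharth, Y.~W.~Teh, F.~Wood. Revisiting reweighted wake-sleep for models with stochastic control flow. arXiv:1805.10469.
\bibitem{Lee} L.-F.~Lee. Asymptotic bias in simulated maximum likelihood estimation of discrete choice models. \emph{Econometric Theory} 11 (1995).
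\bibitem{MLR} D.~McNamara, J.~Loper, J.~Regier. Sequential Monte Carlo for inclusive KL minimization in amortized variational inference. arXiv:2403.10610.
\bibitem{Men} E.~F.~Mendes. Inference at a computational budget for integrated likelihood models. arXiv:2612.23338.
\bibitem{Now} S.~Nowozin. Debiasing evidence approximations: on importance-weighted autoencoders and jackknife variational inference. \emph{ICLR} (2018).
\bibitem{Ped} P.~Pedregal. \emph{Parametrized Measures and Variational Principles}. Birkh\"auser, 1997.
\bibitem{Rain} T.~Rainforth, A.~R.~Kosiorek, T.~A.~Le, C.~J.~Maddison, M.~Igl, F.~Wood, Y.~W.~Teh. Tighter variational bounds are not necessarily better. arXiv:1802.04537.
\bibitem{RS} J.~Rohleff, J.~Schropp. From the ELBO to maximum likelihood: convergence of variational autoencoders for nonlinear mixed-effects modeling. arXiv:2611.32372.
\bibitem{SGL} S.~Surendran, A.~Godichon-Baggioni, S.~Le~Corff. Theoretical convergence guarantees for variational autoencoders. arXiv:2410.16750.
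\bibitem{TD} V.~B.~Tadi\'c, A.~Doucet. Asymptotic bias of stochastic gradient search. arXiv:1709.00291.
\end{thebibliography}

\appendix
\section{Appendix}
\subsection{Preliminaries and Step 1}

\subsubsection*{Proof of Lemma~\ref{lem:encoder} (The encoder of a weak individual)}
\begin{proof}
Up to a constant, the ELBO is $\E_qh-D_{KL}(q\|\mathcal N(0,I))$, where
\[
2D_{KL}(q\|\mathcal N(0,I))=|\mu|^2+\tr\Sigma-d-\log\det\Sigma .
\]

\emph{(i).} The divergence has compact sublevel sets and $h$ is bounded, so maximizers exist. Comparison with $q=\mathcal N(0,I)$ gives
\begin{align}\label{eq:compare}
D_{KL}(q^\star\|\mathcal N(0,I))\le\E_{q^\star}h-\E_{\mathcal N(0,I)}h\le2a .
\end{align}
The second bound follows from $s-1-\log s\ge s/2-1$, applied to the eigenvalues of $\Sigma^\star$.

\emph{(ii).} Fix a compact convex neighborhood of $(\mu,\Sigma)=(0,I)$. There, the Hessian of the divergence is uniformly positive definite. The first and second derivatives of $\E_qh$ are $O(a)$, since they fall on the Gaussian density. For small $a$, the ELBO is therefore strongly concave on this neighborhood, which contains all maximizers in its interior by (i). Hence, $q^\star$ is unique, nondegenerate and within $O(a)$ of $(0,I)$. It is smooth in $\vartheta$ by the implicit function theorem. Finally, the first-order condition reads $\mu^\star=\nabla_\mu\E_qh\,|_{q^\star}=\int uh\varphi\,du+O(a^2)$.
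\end{proof}

\subsubsection*{Proof of Lemma~\ref{lem:realize} (Realization of types)}
\begin{proof}
Divide $[-n,n]^d$ into cubes of side $1/n$. In the interior of the cube with center $p$, choose disjoint compact sets, one for each value $y$, that fill the fractions $(1-1/n)\pi_y(p)$ of its volume. Let $E_{n,y}$ be the union of the sets belonging to $y$, and choose $f_n\in C_c^\infty$ with $0\le f_n\le\epsilon$ and $f_n=y$ on $E_{n,y}$.

By Riemann sums and the density of $C_c$ in $L^1$, the indicator of $E_{n,y}$ converges weak-$*$ to $\pi_y$. Hence, the indicator of the remainder $\R^d\setminus\bigcup_yE_{n,y}$ converges weak-$*$ to zero. Since tensor products span a dense subspace of $L^1(\R^{dK})$,
\begin{align}\label{eq:weak}
\int g(z_1,\dots,z_K)\prod_j\mathbf 1_{E_{n,y_j}}(z_j)\,dz\ \to\ \int g(z_1,\dots,z_K)\prod_j\pi_{y_j}(z_j)\,dz ,
\end{align}
uniformly for $g$ in compact subsets of $L^1$. The integral of $|g|$ over the points with some $z_j$ in the remainder tends to zero with the same uniformity. Taking $g=\varphi$ proves the last assertion.

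Let $(\vartheta,x)$ range over a compact set. By Lemma~\ref{lem:encoder}(i), all maximizers lie in a compact set of Gaussian distributions that does not depend on $n$. By \eqref{eq:weak} and the definition of a type, $\E_qf_n$ and $\E_qf_n^2$ converge, uniformly on this set, to constants that do not depend on $q$. Hence, the middle term of \eqref{eq:compare} tends to zero, and $q^\star\to\mathcal N(m,\Omega)$ uniformly.

For finite $K$ and fixed $y_1,\dots,y_K$, let $g$ be the product of the $K$ proposal densities for $q$ and the weighted mean $\sum_j\tilde w_jz_j$, computed with $y_j$ in place of $f(z_j)$. By dominated convergence, $g$ depends continuously in $L^1$ on $(q,\vartheta,x)$. On the remainder, the weighted mean is bounded by $\sum_j|z_j|$. Hence, \eqref{eq:weak} and $q^\star\to\mathcal N(m,\Omega)$ give the convergence of $D_K$. For $K=\infty$, apply \eqref{eq:weak} to the numerator and the denominator of the posterior mean.
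\end{proof}

\subsection{Step 2: Gradient Fields}
\subsubsection*{Proof of Lemma~\ref{lem:grad}}
\begin{proof}
\emph{The first variation.} Let $b\ne0$ be a contrast and $0<\tau<1$. Let $\pi^\tau$ be the constant type with mass $1-\tau$ at $y=0$ and mass $\tau$ spread uniformly over the support of $b$. For $\zeta\in\R^d\setminus\{0\}$, $\alpha\in\R$ and small $|t|$,
\[
\pi^{\tau,t}(z)=\pi^\tau+t\sin(\zeta\cdot z+\alpha)\,b
\]
is a type. By the symmetry $u\mapsto-u$, the drift of $\pi^\tau$ vanishes for every $x$. Hence, the smooth nonnegative function $t\mapsto\Lambda(\mathcal T(\pi^{\tau,t}))$ vanishes at $t=0$, and so does its derivative. For the same reason, the variation of $P_\pi$ does not contribute to this derivative.

Now let $\tau\to0$. Let $x=0$ in case (G) and $x\sim\mathcal N(0,1)$ in case (S), and let $w_j=w(u_j)$ for independent $u_j\sim r$. By \eqref{eq:poly}, the $K$-th component of $\partial_t\mathcal T(\pi^{\tau,t})|_{t=0}$ converges uniformly in $m$ to
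\begin{align}\label{eq:first}
\int\sin\big(\zeta\cdot(m+u)+\alpha\big)\,u\,\kappa_K(u)\,du ,
\end{align}
where
\[
\kappa_K(u)=K\,r(u)\sum_yb(y)\,\E\,\frac{w(u)\ell_x(y)}{w(u)\ell_x(y)+w_2+\dots+w_K}.
\]
Here, the terms $w_ju_j$ with $j\ge2$ in the numerator have dropped out by symmetry. In case (G), differentiating the posterior mean gives \eqref{eq:first} also for $K=\infty$, with $\kappa_\infty=\varphi\sum_yb(y)e^{-y^2/2}$. Since $\kappa_K$ is radial, \eqref{eq:first} equals $a_K(\zeta,b)\,\zeta\cos(\zeta\cdot m+\alpha)$ with $a_K(\zeta,b)=|\zeta|^{-2}\int(\zeta\cdot u)\sin(\zeta\cdot u)\kappa_K(u)\,du$. Thus,
\begin{align}\label{eq:system}
\sum_{K\in\mathcal I}a_K(\zeta,b)\,\Lambda_K\big(\zeta\cos(\zeta\cdot m+\alpha)\big)=0 .
\end{align}
As $\zeta\to0$, dominated convergence gives $a_K(\zeta,b)\to\sum_yb(y)\psi_K(y)$, where $\psi_\infty(y)=e^{-y^2/2}$ and
\[
\psi_K(y)=\E\,H_K\big(xy-y^2/2\big),\qquad H_K(c)=\frac Kd\,\E\,\frac{|u_1|^2\,w_1e^c}{w_1e^c+w_2+\dots+w_K}.
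\]

\emph{Analyticity and decay of $\psi_K$.} The function $H_K$ is bounded and holomorphic on the strip $|\operatorname{Im}c|<\pi/2$. Hence, $\psi_K$ is analytic in case (G). In case (S), $\psi_K(y)$ is the integral of $H_K$ against the density of $\mathcal N(-y^2/2,y^2)$, which is analytic for $y>0$.

Since $-\log w(u)\sim|u|^2/2$ as $|u|\to\infty$, the tails of $r$ give $\mathbb P(w_j\le e^{-s})\asymp s^{-\nu/2}$ as $s\to\infty$. It follows that
\[
H_K(-s)\asymp s^{-(K-1)\nu/2}.
\]
For the lower bound, restrict the expectation to $1\le|u_1|\le2$ and $w_2,\dots,w_K\le e^{-s}$. For the upper bound, either $w_2,\dots,w_K\le e^{-s/2}$, or the normalized weight of the first sample is at most $e^{-s/2}\sup w$. Outside an event of probability at most $2e^{-y^2/32}$, it holds $y^2/4\le y^2/2-xy\le3y^2/4$. Hence, in both cases,
\begin{align}\label{eq:decay}
\psi_K(y)\asymp y^{-(K-1)\nu}\qquad(y\to\infty,\ 2\le K<\infty).
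\end{align}

\emph{Linear independence.} Suppose that $\psi=\sum_{K\in\mathcal I}c_K\psi_K$ satisfies $\sum_yb(y)\psi(y)=0$ for every contrast. Then all third divided differences of $\psi$ vanish on $(0,\epsilon)$. Hence, $\psi$ is a polynomial there, and by analyticity on $(0,\infty)$. It tends to zero at infinity, so $\psi=0$. The rates \eqref{eq:decay} and the rate of $\psi_\infty$ are distinct, so all $c_K$ vanish. Therefore, there are $|\mathcal I|$ contrasts for which the matrix $(a_K(\zeta,b))_{K,b}$ is invertible for all small $\zeta\ne0$.

By \eqref{eq:system}, $\Lambda_K(\zeta e^{i\zeta\cdot m})=0$ for every $K$ and all small $\zeta$. The Taylor coefficients in $\zeta$ show that $\Lambda_K$ vanishes on the gradients of all polynomials. These are dense in the gradient fields.
\end{proof}

\subsection{Step 3: Rotations}
\subsubsection*{Proof of Lemma~\ref{lem:rot}}
\begin{proof}
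For an orthogonal matrix $O$, the type $\pi^O(z)=\pi(O^\top z)$ has the same data distribution as $\pi$, and $\mathcal T(\pi^O)(m)=O\,\mathcal T(\pi)(O^\top m)$ componentwise. Each component $V$ of the Haar average of $\mathcal T(\pi^O)$ satisfies $V(Om)=OV(m)$ for all $O$. Hence, $V(m)=g(|m|)\,m/|m|$ with $g$ continuous and $g(0)=0$, which is a gradient field. By Lemma~\ref{lem:grad}, the continuous nonnegative function $O\mapsto\Lambda(\mathcal T(\pi^O))$ has integral zero. Thus, it vanishes at $O=I$.
\end{proof}

\subsection{Step 4: The Coefficient of Highest Degree}
Let $2\le K<\infty$. Put $J=\{1,\dots,K\}$ in case (G) and $J=\{0,1,\dots,K\}$ in case (S). For $y\in\R^J$ and $\varrho>0$, define
\begin{align*}
\text{(G)}\quad&\Gamma(y,\varrho)=\frac{\varrho\,\ell_0(y_1)}{\varrho\,\ell_0(y_1)+\sum_{j\ne1}\ell_0(y_j)},\\
\text{(S)}\quad&\Gamma(y,\varrho)=\sum_{i\ne1}\E_{x\sim\mathcal N(y_i,1)}\,\frac{\varrho\,\ell_x(y_1)}{\varrho\,\ell_x(y_1)+\sum_{j\ne1,i}\ell_x(y_j)} .
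\end{align*}

\begin{lemma}[Nondegeneracy]\label{lem:nondeg}
There are contrasts $b_j$, $j\in J$, with $\sum_y\Gamma(y,1)\prod_{j\in J}b_j(y_j)\ne0$.
\end{lemma}

\begin{proof}
Write $\Gamma=\Gamma(\cdot,1)$. This function is bounded. It is smooth, since the derivatives of the fractions are bounded by polynomials in $x$ and $y$.

It is also analytic near every point with pairwise distinct coordinates. This is clear in case (G). In case (S), let $y$ vary in a small complex neighborhood of such a point. There is $X$ such that, for real $x$ with $|x|\ge X$, one term of each denominator is larger in modulus than twice the sum of the moduli of the others. After shrinking the neighborhood, all terms have arguments in $[-\pi/4,\pi/4]$ for $|x|\le X$. Hence, the fractions are holomorphic and bounded by two for all real $x$, and their Gaussian integrals are holomorphic.

Suppose that the assertion fails. Third differences are contrasts, so $\big(\prod_j\partial_j^3\big)\Gamma=0$ on $(0,\epsilon)^J$. This cube meets every connected component of the set of points with distinct coordinates. By analyticity and continuity, the identity holds on $\R^J$. Hence, $\big(\prod_j\Delta_j^3\big)\Gamma=0$, where $\Delta_j$ is the difference operator in $y_j$ with an arbitrary step. A bounded function $g$ of one variable with $\Delta^3g=0$ satisfies $\Delta g=0$, since it is a bounded quadratic polynomial along each arithmetic progression with this step. Applying this to one variable after the other gives $\big(\prod_j\Delta_j\big)\Gamma=0$. Thus, the alternating sum of $\Gamma$ over the vertices of every box vanishes.

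As a function of $y$, $\ell_x(y)$ is proportional to $e^{-(x-y)^2/2}$. For boxes of scale $s\to\infty$, a fraction therefore tends to one if $y_1$ is the value closest to $x$, and to zero if another value is closer.

In case (G), take $y_1\in\{2s,4s\}$ and $y_j\in\{s,3s\}$ for $j\ne1$. The limit of $\Gamma$ is one at the vertex with $y_1=2s$ and all other $y_j=3s$, and zero at the other vertices. Hence, the alternating sum tends to $\pm1$.

In case (S), take $y_1\in\{-2s,0\}$ and $y_j\in\{s,3s\}$ for $j\ne1$. Since $K\ge2$, the set $J\setminus\{1,i\}$ is not empty. The $i$-th term tends to one if $y_1=0$, $y_i=s$ and all other $y_j=3s$, and to zero otherwise. These $K$ vertices have the same sign, so the alternating sum tends to $\pm K$. Both cases give a contradiction.
\end{proof}

\subsubsection*{Proof of Lemma~\ref{lem:top}}
\begin{proof}
Suppose that the assertion fails, and let $K$ be the largest finite index with $\Lambda_K\ne0$. Take the contrasts of Lemma~\ref{lem:nondeg}, the uniform distribution $\pi^0$ on the union of their supports, and probability densities $g_j\in C_c(\R^d)$. For small $t\in\R^J$,
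\[
\pi^t(z)=\pi^0+\sum_{j\in J}t_j\,g_j(z)\,b_j
\]
is a type, so $\Lambda(\mathcal T(\pi^t))=0$ by Lemma~\ref{lem:rot}. In case (G), the component with index $\infty$ is a gradient field by the Fisher identity, and does not contribute by Lemma~\ref{lem:grad}. By \eqref{eq:poly}, the component with a finite index $K'$ is a polynomial in $t$. Its degree is at most $K'$ in case (G), and at most $K'+1$ in case (S), where $P_\pi$ is affine in $t$. For $K'<K$, this is less than $|J|$. Hence, $\Lambda_K$ vanishes on the coefficient of $\prod_jt_j$ in the $K$-th component.

In case (G), this coefficient arises by assigning one perturbation $g_jb_j$ to each of the $K$ samples. In case (S), one perturbation $g_ib_i$ is assigned to the data distribution and the others to the samples. By symmetry, the $K!$ orders of the samples contribute equally.

Fix $p,v\in\R^d$, and let $g_1$ concentrate at $p+v$ and all other $g_j$ at $p$. The integrands are continuous, so the coefficient converges uniformly on $B$. If perturbation $1$ belongs to a sample, the weighted mean in \eqref{eq:poly} is $(p-m)+\tilde w_1v$. If it belongs to the data, the weighted mean is $p-m$. The term $p-m$ does not depend on $y$ or $x$ and is annihilated by the contrasts. In case (S), each remaining choice $i\ne1$ carries the same factor $\varphi(p)$. Hence, the limit is a positive multiple of the field $m\mapsto v\,\Psi(p-m)$, where
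\[
\Psi(u)=r(u+v)\,r(u)^{K-1}\sum_y\Gamma\Big(y,\frac{w(u+v)}{w(u)}\Big)\prod_{j\in J}b_j(y_j).
\]
The function $\Psi$ is continuous and integrable. Since $w$ is radial, $\Psi(-v/2)\ne0$ by Lemma~\ref{lem:nondeg}.

As $p$ is arbitrary, the convolution of $\Psi$ with the scalar measure $v\cdot\Lambda_K$ vanishes. The Fourier transform of $\Psi$ is nonzero on some open set, and that of the compactly supported measure $v\cdot\Lambda_K$ is entire. Hence, $v\cdot\Lambda_K=0$. This holds for every $v$, which contradicts $\Lambda_K\ne0$.
\end{proof}

\subsection{Proofs of Theorems~\ref{th:univ}--\ref{th:iter}}
\subsubsection*{Proof of Theorem~\ref{th:univ} (Universality)}
\begin{proof}
\emph{(i).} First, the ELBO is prescribed. Choose a trigonometric polynomial $G$ with $\|\nabla G-V_1\|_B<\delta/2$. There is a trigonometric polynomial $\tilde G$ with $\tilde G*\varphi=G$. Let $g=\chi\,(2c-2\tilde G)^{1/2}$, where $c>\sup\tilde G$ and $\chi\in C_c^\infty$ takes values in $[0,1]$ and equals one on a large ball. Let $\mathcal A$ consist of $n$ individuals with $f=g/\sqrt n$ and $x=0$. By Lemma~\ref{lem:encoder}(ii),
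\[
\sum_{\mathcal A}D_1(m)=-\tfrac12\nabla(g^2*\varphi)(m)+O(1/n).
\]
The first term tends to $\nabla G$ uniformly on $B$ as the ball grows. Fix the ball and then $n$ such that these individuals are $\epsilon$-weak, satisfy $a<a_d$, and $\|\sum_{\mathcal A}D_1-V_1\|_B<\delta/2$. Their drifts are continuous in $\vartheta$ for $(\Omega,\sigma^2)$ near $(I,1)$, and $\sum_{\mathcal A}D_\infty(m)$ is a gradient field.

Apply Proposition~\ref{prop:dense} in case (G) to the fields $V_K-\sum_{\mathcal A}D_K$. This gives types $\pi^l$ and coefficients $c_l=n_l/n_0$ with positive integers $n_l$, $n_0$ such that
\[
\Big\|\sum_{\mathcal A}D_K+\sum_lc_l\,D_K(\,\cdot\,;\pi^l,0)-V_K\Big\|_B<\frac\delta2
\]
for $K\in\mathcal I$. The bound also holds for $K=1$, since types have $D_1=0$. By continuity, it persists for $(\Omega,\sigma^2)$ in a compact neighborhood $\mathcal O$ of $(I,1)$. By Lemma~\ref{lem:realize}, the types can be replaced by weak individuals with a total error below $\delta/2$ on $B\times\mathcal O$. The group with $n_0$ copies of $\mathcal A$ and $n_l$ copies of the $l$-th of these individuals satisfies \eqref{eq:realize} with $\lambda=n_0/N_1$.

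\emph{(ii).} For a linear individual, posterior and proposal are symmetric about the same point. For size one, this gives $D_K=\Omega(\Omega+\sigma^2I)^{-1}(x-m)$ for every $K$. Hence, two simulated individuals of this kind have the expected total drift $-m$ at $(\Omega,\sigma^2)=(I,1)$. They take the role of $\mathcal A$. Apply Proposition~\ref{prop:dense} in case (S) to the fields $V_K(m)+m$, and choose $\pi^l$, $c_l$, $\mathcal O$ and $\lambda$ as in (i).

It remains to replace each type $\pi$ by a weak individual, and expectations by averages over the replicates. The uniform law of large numbers is used \cite{Jen}: for i.i.d.\ data, the sample means of a function that is continuous in a parameter from a compact set and has an integrable envelope converge uniformly, almost surely. It applies directly to the linear individuals.

Let $f_n$ be as in Lemma~\ref{lem:realize}, and let $P_n$ be the distribution of its simulated observations $x_1,x_2,\dots$. The weighted mean is bounded by the sum of the norms of the samples. On $B\times\mathcal O$ and for $K\le\bar K$, this gives $|D_K(\vartheta;\pi,x)|\le C$ and, by Lemma~\ref{lem:encoder}(i), $|D_K(\vartheta;f_n,x)|\le C(1+|x|)$, with $C$ independent of $n$. Let $e_{n,X}$ be the supremum of the difference of these two drifts over $\vartheta\in B\times\mathcal O$, $|x|\le X$ and all choices of $q^\star$. The uniform law for $D_K(\vartheta;\pi,x)$ and the ordinary law for the tail give, almost surely,
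\begin{multline*}
\limsup_{R\to\infty}\ \sup_{\vartheta\in B\times\mathcal O}\Big|\frac1R\sum_{i=1}^RD_K(\vartheta;f_n,x_i)-\int D_K(\vartheta;\pi,x)\,P_\pi(dx)\Big|\\
\le e_{n,X}+2C\int_{|x|>X}(1+|x|)\,P_n(dx)+2C\,\|P_n-P_\pi\|_{\mathrm{TV}} .
\end{multline*}
Since $0\le f_n\le1$, the middle term is small for large $X$, uniformly in $n$. For fixed $X$, the other two terms tend to zero as $n\to\infty$ by Lemma~\ref{lem:realize}. Hence, the total error can be made smaller than $\delta/2$, which proves \eqref{eq:realize}.

Finally, $R^{-1}(\LL(m)-\LL(0))$ converges uniformly on $B$ by the same law. The limit is minus a sum of KL divergences, to which each linear individual contributes $|m|^2/4$. Hence, the maximizers converge to zero.
\end{proof}

\subsubsection*{Proof of Lemma~\ref{lem:bias}}
\begin{proof}
Let $X$ and $Y$ be the averages of $W_j(u_j-\bar u)$ and $W_j$. The error of the weighted mean is
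\[
X/Y=X-X(Y-1)+(X/Y)(Y-1)^2 .
\]
The first two terms have the means $0$ and $-\E[W^2(u-\bar u)]/K$. On $\{Y\ge1/2\}$, the last term is bounded by $2|X|(Y-1)^2$. Its mean is $O(K^{-3/2})$, since $X$ and $Y-1$ are averages of bounded centered variables. On $\{Y<1/2\}$, it is bounded by $\max_j|u_j-\bar u|$, whose second moment is $O(K)$. This event has probability at most $e^{-K/(2A^2)}$ by Hoeffding's inequality, and the Cauchy-Schwarz inequality completes the proof.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{th:size} (Order $K$ individuals)}
\begin{proof}
\emph{(ii).} Here, $a\le1/2$. By Lemma~\ref{lem:encoder}(i), $q^\star$ lies in a fixed compact set in the coordinates $u=z-m$. The posterior density is at most $e\varphi$. Hence, Lemma~\ref{lem:bias} applies with $A=A(d,\nu)$.

\emph{(i), the leading term.} For a type $\pi$ and $x=0$, put $M_k=\sum_y\pi_y\,\ell_0(y)^k$ and $Z=M_1*\varphi$, so that $D_\infty=\nabla\log Z$. Lemma~\ref{lem:bias} with $W=w(u)\ell_0(y)/Z(m)$ gives $D_K=D_\infty+\mathcal B/K+O(K^{-3/2})$, uniformly in $m$ and $\pi$, where
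\begin{align}\label{eq:B}
\mathcal B(m)=-Z^{-2}\!\int u\,M_2(m+u)\,\varphi(u)w(u)\,du-\tfrac12\nabla\big(Z^{-2}\big)\!\int M_2(m+u)\,\varphi(u)w(u)\,du .
\end{align}

\emph{Plane waves.} The functions $1,y,y^2,\ell_0,\ell_0^2$ are linearly independent on $(0,\epsilon)$. Hence, there are contrasts $b_1,b_2$ such that $\sum_yb_i(y)\ell_0(y)^k$ equals one for $i=k$ and zero for $i\ne k$, where $i,k\in\{1,2\}$. Let $\pi^0$ be uniform on the union of their supports. For a small fixed $t>0$, consider the types
\[
\pi^s(z)=\pi^0+t\cos(\xi\cdot z+s)\,b_1+t\cos(\zeta\cdot z+s+\alpha)\,b_2,\qquad s\in[0,2\pi).
\]
Then $Z=c'+te^{-|\xi|^2/2}\cos(\xi\cdot m+s)$ and $M_2=c''+t\cos(\zeta\cdot z+s+\alpha)$ with constants $c',c''$. Write $Z^{-2}=g(\xi\cdot m+s)$. Since $g(s)$ is a strictly decreasing function of $\cos s$, the mean $g_1$ of $g(s)\cos s$ over a period is negative. Define $\chi_0$ and $\chi_1$ by
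\[
\chi_0=\int\cos(\zeta\cdot u)\,\varphi w\,du,\qquad \chi_1\zeta=\int u\sin(\zeta\cdot u)\,\varphi w\,du .
\]
The two integrals in \eqref{eq:B} are $-t\chi_1\zeta\sin(\zeta\cdot m+s+\alpha)$ and a constant plus $t\chi_0\cos(\zeta\cdot m+s+\alpha)$. Average over $s$, with an integration by parts in the second term. With $\omega=\zeta-\xi$, the result is
\begin{align}\label{eq:Bbar}
\bar{\mathcal B}(m)=t\,g_1\Big[\Big(\chi_1-\frac{\chi_0}2\Big)\zeta+\frac{\chi_0}{2}\,\omega\Big]\sin(\omega\cdot m+\alpha).
\end{align}
As $\zeta\to0$, the factor $\chi_1-\chi_0/2$ tends to $\int(|u|^2/d-1/2)\,\varphi^2/r\,du$. This limit is positive, because $\varphi^2$ is proportional to the density of $\mathcal N(0,I/2)$ and $1/r$ is strictly increasing in $|u|$.

Fix $\omega\ne0$. For $\zeta=0$, the bracket in \eqref{eq:Bbar} is a positive multiple of $\omega$. Together with the brackets for small $\zeta\ne0$, it spans $\R^d$. Replacing $\alpha$ by $\alpha+\pi$ changes the sign. Hence, every trigonometric polynomial field with nonzero frequencies is a finite sum $\sum_lc_l\bar{\mathcal B}_l$ with $c_l>0$. Such fields are dense in $C(B;\R^d)$. Choose one within $\delta/2$ of $V$.

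\emph{The group.} For each $l$, take the $n_l=\lceil c_lK\rceil$ types of the $l$-th family with equally spaced phases $s$. Their total number is at most $CK$. The drift $D_\infty$ is a smooth periodic function of $\xi\cdot m+s$ with mean zero. Its Fourier coefficients decay faster than every power, so its sum over the $n_l$ phases tends to zero uniformly as $K\to\infty$. The sum of $D_K-D_\infty$ over these phases is
\[
\frac{n_l}{K}\big(\bar{\mathcal B}_l+o(1)\big)+O\big(n_lK^{-3/2}\big)\ \to\ c_l\bar{\mathcal B}_l ,
\]
and $D_1=0$. Hence, the types satisfy \eqref{eq:invisible} with strict inequalities for large $K$. For each such $K$, Lemma~\ref{lem:realize} replaces every type by one weak individual and preserves them.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{th:iter} (The iterates follow the prescribed flows)}
\begin{proof}
Decrease $\eta$ such that, for every $K$, the closed $\eta$-neighborhood of $A_K$ lies in $B$ and that of $\Phi^K_{[1/2,1]}(A_K)$ lies in $A_K$. Weak individuals with $f=0$ have zero drift. Adding them decreases $\lambda$ and leaves $\lambda^{-1}\F_K$ unchanged. Hence, one may assume $\lambda\le\delta\le1/2$. The constants are chosen in the order $\delta$, the design, $\rho\in(0,\delta]$, and $n$.

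\emph{Coordinates.} Put $\bar s=(\zpop,s_2/N,\sigma^2)$ and $\bar s_\star=(0,I,1)$. The pair $(\bar s,m)$ is linear in $s$, so it satisfies a recursion of the form \eqref{eq:sa}, and it determines $\theta$ by \eqref{eq:mstep}. Let $k_\star$ be its first exit time from
\[
\mathcal R=\big\{|\bar s-\bar s_\star|\le3\rho,\ m\in B\big\}.
\]
Since $N_1/N=O(1/n)$, for small $\rho$ and large $n$ every point of $\mathcal R$ satisfies $(\Omega,\sigma^2)\in\mathcal O$ and $|(\zpop,\Omega,\sigma^2)-(0,I,1)|\le\min\{\eta,1/2\}$. Moreover, $|\bar s^{(0)}-\bar s_\star|\le\rho$.

\emph{The mean of the update.} For a control individual, let $\bar x_i\in\R^d$ be the vector of its coordinate means and $Q_i$ the residual sum of squares about them. Then $|x_i-f_i(z)|^2=Q_i+n|z-\bar x_i|^2$, and
\[
\Sigma_i^\star=(\Omega^{-1}+n\sigma^{-2}I)^{-1},\qquad \mu_i^\star-\bar x_i=\Sigma_i^\star\Omega^{-1}(\zpop-\bar x_i).
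\]
Since $\tilde w_{ij}\le1$, it follows on $\mathcal R$ that
\[
\E\sum_j\tilde w_{ij}|z_{ij}-\bar x_i|^2\le C\,(1+|\bar x_i|^2)/n ,
\]
with $C$ independent of $n$. As $R\to\infty$, the averages of $\bar x_i$, $\bar x_i\bar x_i^\top$ and $Q_i/(nd)$ converge almost surely to $0$, $(1+1/n)I$ and $1-1/n$. The expected statistics of a treated individual are bounded by $C(1+|x_i|^2)$, by Lemma~\ref{lem:encoder}(i) or by the formulas above with size one. Hence, the treated arm contributes $O(1/n)$ to the update of $\bar s$. Altogether, for large $R$, the conditional mean of the $\bar s$-component of $\widehat S_K$ is within $Cn^{-1/2}$ of $\bar s_\star$, uniformly on $\mathcal R$. Fix $n$ with $Cn^{-1/2}\le\rho$.

\emph{The noise.} Given the past, the individuals are sampled independently. Since $\nu>4$, the statistics of individual $i$ have a second moment of at most $C(1+|x_i|^4)$ on $\mathcal R$. By the law of large numbers for $|x_i|^4$, the centered update $\Delta_k$ of $(\bar s,m)$ has a conditional second moment of at most $C/R$ for large $R$ and $k\le k_\star$. By Doob's inequality, the martingale $M_k=\sum_{j\le\min(k,k_\star)}\gamma_j\Delta_j$ satisfies
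\[
\sup_k|M_k|\le\rho
\]
with probability at least $1-C\rho^{-2}R^{-1}\sum_k\gamma_k^2$. The rest of the proof is on this event. Write $M_k=(M_k',M_k'')$ for the components of $\bar s$ and $m$.

\emph{The recursion for $\bar s$.} For $k\le k_\star$, the sequence $v_k=\bar s^{(k)}-\bar s_\star-M_k'$ satisfies
\[
v_k=(1-\gamma_k)v_{k-1}+\gamma_k(e_k'-M_{k-1}'),\qquad|e_k'|\le\rho .
\]
By induction, $|v_k|\le2\rho$, and hence $|\bar s^{(k)}-\bar s_\star|\le3\rho$.

\emph{The recursion for $m$.} Let $L$ be a Lipschitz constant of all $V_K$. By \eqref{eq:realize}, the sequence $\tilde m_k=m^{(k)}-M_k''$ satisfies, for $k\le k_\star$,
\[
\tilde m_k=\tilde m_{k-1}+\lambda\gamma_k\big(V_K(\tilde m_{k-1})+e_k''\big),\qquad|e_k''|\le\delta+L\rho .
\]
This is a perturbed Euler scheme with steps of size at most $\lambda$. By the discrete Gronwall inequality, the left-hand side of \eqref{eq:shadow} is at most $C_T(\delta+\rho+\lambda)\le3C_T\delta$ for $k\le l\le k_\star$ with $\tau_l-\tau_k\le T$. The constant $C_T$ depends only on $T$, $B$ and the fields. Hence, \eqref{eq:shadow} holds up to $k_\star$ if $\delta\le\eta/(3C_T)$.

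\emph{No exit.} Suppose that $m^{(k)}\in A_K$, and let $k'$ be the first index with $\tau_{k'}-\tau_k\ge1/2$, so that $\tau_{k'}-\tau_k\le1$. By \eqref{eq:shadow}, the iterates with $k\le l\le\min(k',k_\star)$ lie within $\eta$ of $A_K$, and thus in $B$. If $k'\le k_\star$, then $m^{(k')}\in A_K$ by the choice of $\eta$. By induction from $k=0$, all iterates up to and including $k_\star$ lie in $\mathcal R$. Hence, $k_\star=\infty$, and all assertions hold for every $k$.
\end{proof}

\end{document}
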